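\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}

\title{Hiring and firing with a continuum of types --\\ the least cost of private information for small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hiring-and-firing game of Ekstr\"om and Tolonen-Weckstr\"om, a privately informed employee claims a constant salary. The employer sees the employee's capacity only as the drift of a Brownian motion with volatility $\sigma$, and may fire at no cost. With two types, a suitable pair of salaries makes the employee's loss relative to complete information exponentially small in $1/\sigma^2$. We show that this is impossible if the capacity has a continuous positive density on a compact subinterval of $(0,\infty)$. As $\sigma\to0$ with a fixed discount rate $r$, every perfect Bayesian equilibrium for every salary menu has an expected loss per unit of time of at least $(1-o(1))\ell$, where $\ell=\sigma\sqrt{2r}/\log(1/\sigma)$. We construct partition equilibria that attain this bound asymptotically. We also determine the least loss when the number $n$ of salaries is of order $1/\ell$. For a uniform prior on an interval of length $n\Delta$, it is asymptotic to $\frac{\Delta}{2}\coth\frac{\Delta}{2\ell}$.
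\end{abstract}

\section{Introduction}

An employee who names their own salary, and whose capacity is publicly known, can collect the whole value of their work. If the capacity is private, then a high claim is credible only because a weak employee who made it would risk being fired. Since performance is noisy, the same risk falls on employees who are worth their pay. We ask how small the resulting loss can be made when monitoring is accurate and both the salary levels and the equilibrium are chosen as favourably as possible.

We use the game of Ekstr\"om and Tolonen-Weckstr\"om \cite{ET}, without their restriction to two types and two salaries. It runs as follows.
\begin{itemize}
\item[(i)] The capacity $\mu$ is drawn from a continuous positive density $f$ on an interval $[\mu_0,\mu_1]\subset(0,\infty)$.
\item[(ii)] The employee (Player 1) sees $\mu$ and picks a salary $C$ from a given menu, which may be finite or infinite.
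\item[(iii)] The employer (Player 2) sees $C$, watches the revenues $\mu t+\sigma W_t$, and pays the salary until a firing time of their choice. Firing is free, and both players discount at rate $r$.
\end{itemize}
The \emph{loss} of an equilibrium is $\E[\mu]$ minus the expected payoff of Player 1, expressed per unit of time. It is the sum of the employer's rent and the surplus destroyed by firing.

For two types and two salaries, an explicit equilibrium is found in \cite{ET} and is proposed as a benchmark for richer models. With well-chosen salaries, its loss is exponentially small in $1/\sigma^2$ (see Subsection~\ref{two}). We prove that under (i)--(iii) the least loss over all menus and all perfect Bayesian equilibria (PBE) is instead asymptotic to
\[\ell=\frac{\sigma\sqrt{2r}}{\log(1/\sigma)}\qquad\text{as }\sigma\to0.\]
Neither the rate nor the constant depends on $f$. If the menu may contain at most $n$ salaries and $n\ell\to\lambda\in(0,\infty)$, then the least loss is asymptotic to $F(\lambda)\ell$, where $F$ is given by the variational formula \eqref{F}. For a uniform prior this reads
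\[\text{least loss}\ \sim\ \frac{\Delta}{2}\coth\frac{\Delta}{2\ell},\qquad \Delta=\frac{\mu_1-\mu_0}{n}.\]

The waste caused by signaling has been studied since Spence \cite{S}; see \cite{R} for a continuum of types, and \cite{FK} for a recent calculation of the waste in separating equilibria. In these papers the cost of a signal is a given function, whereas here it comes from the employer's optimal stopping rule. Signaling combined with employer learning or with grades is treated in \cite{AP} and \cite{DG}, and vanishing noise in a static approval game with continuous types in \cite{SZ}. Rates of convergence to efficiency under moral hazard are obtained in \cite{FII} for rich monitoring data and in \cite{SW} for patient players. The logarithm in $\ell$ reflects the observation of Mirrlees \cite{M} that punishment on Gaussian tail events provides incentives cheaply. Partition equilibria go back to \cite{CS}, and the loss from finite menus under commitment is studied in \cite{W} and \cite{BYZ}.

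Our tools are filtering \cite{LS} and optimal stopping \cite{Sh}, together with the ratio form of the Gittins index \cite{G}. The description of a large menu by a density of points is borrowed from quantization theory \cite{GN}.

The lower bound covers all equilibria, and we know of no earlier bound of this kind for the game in \cite{ET}. It uses no refinement, no monotonicity of strategies and no single-crossing condition. The employer's stopping problem has in general no explicit solution, so both the bound and the construction rest on an inequality that holds for every stopping time.

Section~\ref{setup} defines the game, and Section~\ref{stop} contains the estimates for stopping times. The lower bound is proved in Section~\ref{lower}, and equilibria attaining it are constructed in Section~\ref{upper}. Section~\ref{ext} examines which changes of the model the lower bound survives.

\section{Set-up}\label{setup}

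Fix $r>0$ and $I=[\mu_0,\mu_1]$. The capacity $\mu$ takes values in $I$ and has density $f$, where
\begin{equation}\label{ass}
0<\mu_0<\mu_1\quad\text{and}\quad f\text{ is continuous and strictly positive on }I.
\end{equation}
Let $X_t=\mu t+\sigma W_t$, with $W$ a standard Brownian motion independent of $\mu$. For $\theta\in\R$, we write $\P_\theta$ for the law under which $X$ has drift $\theta$. Let $\mathcal T$ be the set of $[0,\infty]$-valued stopping times of the right-continuous filtration generated by $X$ and by an independent uniform variable known at time $0$. For $\tau\in\mathcal T$, define the discounted firing probability
\[h_\tau(\theta):=\E_\theta[e^{-r\tau}].\]
We multiply the payoffs of \cite{ET} by $r$. With salary $c$ and firing time $\tau$, an employee of type $\theta$ and an employer with belief $\pi$ then receive
\[J_1(\theta,c,\tau)=c\,(1-h_\tau(\theta))\quad\text{and}\quad
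J_2(\pi,c,\tau)=\int(\theta-c)(1-h_\tau(\theta))\,\pi(d\theta).\]

A \emph{menu} is a non-empty Borel set $\mathcal C\subseteq(0,\infty)$. A strategy of Player 1 is a probability kernel $a$ from $I$ to $\mathcal C$, which gives the law of the claim $C$ given $\mu$. A strategy of Player 2 is a family $(\tau_c)_{c\in\mathcal C}$ in $\mathcal T$ such that $(c,\theta)\mapsto h_{\tau_c}(\theta)$ is Borel. A belief system is a probability kernel $(\pi_c)$ from $\mathcal C$ to $I$.

\begin{definition}{\bf (Perfect Bayesian equilibrium.)}
Strategies and beliefs form a PBE if they have the following two properties.
\begin{itemize}
\item[\rm(A)] For each $\theta\in I$, the measure $a(\theta,\cdot)$ is carried by the maximizers of $c\mapsto J_1(\theta,c,\tau_c)$. For each $c\in\mathcal C$, the time $\tau_c$ maximizes $J_2(\pi_c,c,\cdot)$.
\item[\rm(B)] $\pi_C$ is a version of the conditional law of $\mu$ given $C$.
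\end{itemize}
\end{definition}

Given a PBE, put
\[u(\theta):=\max_{c\in\mathcal C}J_1(\theta,c,\tau_c),\qquad H:=h_{\tau_C}(\mu),\]
so that $u(\mu)=C(1-H)$ a.s. Claims above $\mu_1$ are rejected at once, so $u\le\mu_1$. The \emph{loss} of the PBE is
\begin{equation}\label{D}
D:=\E[\mu-u(\mu)]=R+G,\qquad R:=\E[(\mu-C)(1-H)],\quad G:=\E[\mu H].
\end{equation}
Here $G\ge0$ is the destroyed surplus. The employer's rent $R$ is also non-negative, since $\tau=0$ is available. For $n\in\{1,2,\dots,\infty\}$, let $\mathcal D(\sigma,n)$ be the infimum of $D$ over all menus with at most $n$ elements and all their PBEs; $n=\infty$ means that the menu is unrestricted.

All limits below are taken as $\sigma\to0$, with $r$, $I$ and $f$ fixed. We write
\[s:=\sigma\sqrt{2r},\qquad L:=\log(1/\sigma),\qquad \ell:=s/L,\]
and
\[\Phi(x):=\frac x2\coth\frac x2=\frac x2+\frac{x}{e^x-1},\qquad x>0.\]
The function $\Phi$ is increasing and convex, $\Phi(0+)=1$, and $x/2\le\Phi(x)\le1+x/2$. For $\lambda\in[0,\infty]$, define
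\begin{equation}\label{F}
F(\lambda):=\inf\left\{\int_I\Phi\Big(\frac1{\rho(\theta)}\Big)f(\theta)\,d\theta\ :\ \rho>0\text{ a.e.},\ \int_I\rho(\theta)\,d\theta\le\lambda\right\}.
\end{equation}
Thus $F(0)=\infty$ and $F(\infty)=1$.

\begin{remark}\label{unif}
Jensen's inequality gives $F(\lambda)-1\ge |I|\,(\min f)\,(\Phi(|I|/\lambda)-1)>0$ for $0<\lambda<\infty$. If $f$ is constant, then a constant $\rho$ gives equality, so $F(\lambda)=\Phi(|I|/\lambda)$.
\end{remark}

\section{Filtering and stopping}\label{stop}

Let $\psi(v):=v+\sqrt{1+v^2}$. This function is positive and increasing, and
\begin{equation}\label{psi}
\psi(v)\ge1+v\ \ (v\in\R),\qquad \psi(-v)\le\frac1{2v}\ \ (v>0),\qquad \psi(-v)\le1-\frac v2\ \ (0\le v\le1).
\end{equation}
By the Laplace transform of Brownian passage times, for $K>0$ and $m\in\R$,
\begin{equation}\label{line}
\tau=\inf\{t\ge0:X_t\le mt-K\sigma^2/s\}\quad\text{satisfies}\quad h_\tau(\theta)=e^{-K\psi((\theta-m)/s)}.
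\end{equation}

The next lemma limits how sharply any firing rule can distinguish nearby types. Its proof adapts to stopping times the familiar Jensen argument that bounds the mean of a Gaussian variable on a rare event. We use the convention $0\log(1/0)=0$.

\begin{lemma}\label{sens}
Let $\tau\in\mathcal T$ and $h=h_\tau$. Then $h\equiv0$, or $h\equiv1$, or $0<h<1$ on $\R$. The function $h$ is differentiable, and
\begin{equation}\label{speed}
s|h'|\le h\log(1/h)\le1-h.
\end{equation}
If $h>0$ and $d\Q:=e^{-r\tau}d\P_\theta/h(\theta)$, then
\begin{equation}\label{tilt}
\sigma^2(\log h)'(\theta)=\E^\Q[X_\tau-\theta\tau],\qquad r\,\E^\Q[\tau]\le\log(1/h(\theta)).
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because the measures $\P_\theta$ are equivalent on bounded time intervals. Suppose that $h>0$. Then $\tau<\infty$ $\Q$-a.s., and Girsanov's theorem gives
\[h(\theta+\epsilon)=h(\theta)\,\E^\Q\Big[\exp\Big(\frac{\epsilon W_\tau}{\sigma}-\frac{\epsilon^2\tau}{2\sigma^2}\Big)\Big],\qquad \sigma W_\tau=X_\tau-\theta\tau.\]
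We have $\E^\Q[e^{r\tau}]\le1/h(\theta)$. Optional sampling of the positive martingales $e^{\pm\sqrt{2r}W_t-rt}$ gives $\E^\Q[e^{\pm\sqrt{2r}W_\tau}]\le1/h(\theta)$. These exponential moments allow differentiation at $\epsilon=0$, which proves the identity in \eqref{tilt}. By Jensen's inequality, they also show that $r\E^\Q[\tau]$ and $\sqrt{2r}\,|\E^\Q[W_\tau]|$ are at most $\log(1/h(\theta))$. This yields the inequality in \eqref{tilt} and the first one in \eqref{speed}. The second follows from $\log y\le y-1$.
\end{proof}

In particular, $\log(1-h_\tau)$ is Lipschitz with constant $1/s$ unless $h_\tau\equiv1$. We use this to locate the employer's optimal boundary without solving a free-boundary problem.

\begin{lemma}\label{opt}
Let $\pi$ have a continuous positive density on $[\alpha,\beta]$, and let $M(k)$ be the mean of the probability measure proportional to $e^{-k\theta/s}\pi(d\theta)$. For each $c\in(\alpha,\beta)$ there is a Lipschitz function $g_c$ such that
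\[\tau_c=\inf\{t\ge0:X_t\le g_c(t)\}\]
maximizes $J_2(\pi,c,\cdot)$. With $K:=-s\,g_c(0)/\sigma^2$ and $h:=h_{\tau_c}$, the following hold.
\begin{itemize}
\item[\rm(a)] $M(K)\le c\le M(K-1)$.
\item[\rm(b)] $h(\theta)$ is non-increasing in $\theta$ and continuous in $c$, and $h\equiv1$ if $K\le0$.
\item[\rm(c)] If $K>0$, then $e^{-K\psi((\theta-\alpha)/s)}\le h(\theta)\le e^{-K\psi((\theta-\beta)/s)}$ for all $\theta$.
\item[\rm(d)] If $K>0$ and $d:=\max\{|\theta-\alpha|,|\theta-\beta|\}\le s$, then $|(\log h)'(\theta)+K/s|\le6Kd/s^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The posterior $\pi_{t,x}$ given $X_t=x$ is proportional to $e^{(\theta x-\theta^2t/2)/\sigma^2}\pi(d\theta)$. Denote its mean by $\hat\mu(t,x)$. By filtering theory \cite{LS}, $dX_t=\hat\mu(t,X_t)\,dt+\sigma\,d\hat W_t$ for a Brownian motion $\hat W$, and
\[J_2(\pi,c,\tau)=r\,\E\Big[\int_0^\tau e^{-rt}(\hat\mu(t,X_t)-c)\,dt\Big].\]
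This is a discounted stopping problem for the diffusion $(t,X_t)$, with a bounded continuous running reward. Its value $V(t,x)=\sup_\tau J_2(\pi_{t,x},c,\tau)\ge0$ is continuous, since $\pi_{t,x}$ is continuous in total variation. In such a problem the first entrance time into $\{V=0\}$ is optimal \cite[Chapter 3]{Sh}.

For $\tau$ with $h_\tau\not\equiv1$, let $\Gamma_\tau(t,x)$ be the mean of the probability measure proportional to $(1-h_\tau)\pi_{t,x}$. Let $\Gamma:=\sup_\tau\Gamma_\tau$ be the Gittins index. Then $V>0$ if and only if $\Gamma>c$. Taking moments under the measure just defined, we have
\[\sigma^2\partial_x\Gamma_\tau=\operatorname{Var}(\theta),\qquad
\sigma^2(\partial_t+m\partial_x)\Gamma_\tau=\operatorname{Cov}(\theta,\,m\theta-\theta^2/2).\]
Both quantities are bounded uniformly in $\tau$. Since $\log(1-h_\tau)$ is $1/s$-Lipschitz, the variance is also bounded away from zero, uniformly in $\tau$ and locally uniformly in $(t,x)$. The covariance is non-negative for $m=\beta$ and non-positive for $m=\alpha$. Hence $\Gamma$ is continuous, strictly increasing in $x$, non-decreasing along lines of slope $\beta$, and non-increasing along lines of slope $\alpha$. Moreover,
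\begin{equation}\label{sand}
\hat\mu(t,x)\le\Gamma(t,x)\le\hat\mu(t,x+\sigma^2/s).
\end{equation}
The first inequality comes from $\tau=\infty$, and the second holds because $(1-h_\tau(\theta))e^{-\theta/s}$ is non-increasing.

Thus $\Gamma(t,\cdot)$ is a homeomorphism from $\R$ onto $(\alpha,\beta)$, and we define $g_c$ by $\Gamma(t,g_c(t))=c$. Then $\tau_c$ is optimal, and all difference quotients of $g_c$ lie in $[\alpha,\beta]$. Part (a) is \eqref{sand} at $(0,g_c(0))$. Part (c) follows from \eqref{line}, since $g_c(0)+\alpha t\le g_c(t)\le g_c(0)+\beta t$.

In (b), monotonicity in $\theta$ follows by pathwise comparison, and $K\le0$ gives $\tau_c=0$. If $c'\to c$, then $g_{c'}\to g_c$ pointwise, and hence locally uniformly. On $\{\tau_c<\infty\}$, the process $X$ passes strictly below the Lipschitz curve $g_c$ immediately after $\tau_c$, by the law of the iterated logarithm. Therefore $\tau_{c'}\to\tau_c$ $\P_\theta$-a.s., which gives continuity in $c$.

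For (d), note that $|X_{\tau_c}-\theta\tau_c-g_c(0)|\le d\,\tau_c$ on $\{\tau_c<\infty\}$. By \eqref{tilt} and (c),
\[\Big|(\log h)'(\theta)+\frac Ks\Big|\le\frac{d\log(1/h(\theta))}{r\sigma^2}\le\frac{2dK\psi(1)}{s^2}\le\frac{6Kd}{s^2}.\qedhere\]
\end{proof}

\section{A lower bound for all equilibria}\label{lower}

We bound the two terms in \eqref{D} separately. In Subsections~\ref{rent} and \ref{burn} we fix a sequence $\sigma\to0$, with corresponding menus and PBEs, such that
\begin{equation}\label{small}
D=O(\ell).
\end{equation}
Then $R$, $G$ and $\E[H]\le G/\mu_0$ are all $O(\ell)$. Let
\[Z:=(\mu-C)/\ell\]
be the rescaled gap between capacity and salary.

\subsection{The employer's side}\label{rent}

Under \eqref{small}, firing is rare. Player 2 accepts this only if an additional test would not be profitable, and this constrains the law of $Z$.

\begin{lemma}\label{lemrent}
Assume \eqref{small}. Then the laws of $Z$ are tight. Along any subsequence on which $(\mu,Z)$ converges in law to a pair $(\mu^*,Z^*)$, the variables $Z^*$ and $Z^*e^{-Z^*}$ are integrable, and
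\[\E[Z^*e^{-Z^*}\mid\mu^*]\ge0,\qquad \liminf R/\ell\ge\E[Z^*].\]
\end{lemma}

\begin{proof}
Put $\eta:=sL^4$ and $K:=\log(1/\eta)$, so that $K/L\to1$. Consider the test
\[\gamma_c:=\inf\{t\ge0:X_t\le ct-K\sigma^2/s\}.\]
By \eqref{line}, $h_{\gamma_C}(\mu)=\eta\,w(Z)$, where $w(z):=e^{K-K\psi(z/L)}$. The function $w$ is decreasing, $w(0)=1$, and $w(z)\to e^{-z}$ locally uniformly. For small $\sigma$, \eqref{psi} gives
\begin{equation}\label{w}
w(z)\le e^{-z/2}\quad(z\ge0),\qquad |z|(1-\eta w(z))\le KL/2\quad(z<0).
\end{equation}
Let $A:=\{H\le\eta/L\}$. By Markov's inequality, $\P(A^c)=O(L^{-4})$.

\medskip\noindent{\bf Deviation to $\tau_c\wedge\gamma_c$.}
The optimality of $\tau_c$ implies that
\[\int(\theta-c)\big(h_{\tau_c\wedge\gamma_c}(\theta)-h_{\tau_c}(\theta)\big)\,\pi_c(d\theta)\ge0,\]
and we have $(h_{\gamma_c}-h_{\tau_c})^+\le h_{\tau_c\wedge\gamma_c}-h_{\tau_c}\le h_{\gamma_c}$. On $A\cap\{Z<0\}$ we have $H\le\eta w(Z)/L$. Using (B), we obtain
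\begin{equation}\label{dev1}
(1-1/L)\,\E[Z^-w(Z)\mathbf 1_A\mid C]\le\E[Z^+w(Z)\mid C].
\end{equation}
The right-hand side is at most $1$ by \eqref{w}, so $\E[Z^-w(Z)\mathbf 1_A]\le2$ for small $\sigma$. Since $w$ is decreasing, it follows that
\begin{equation}\label{ui}
\E[Z^-\mathbf 1_A]\le2,\qquad\limsup\E[Z^-\mathbf 1_{A\cap\{Z\le-k\}}]\le2e^{-k}\quad\text{for every }k>0.
\end{equation}

\noindent{\bf Deviation to $\gamma_c$.}
The optimality of $\tau_c$, together with (B) and \eqref{w}, gives
\begin{equation}\label{dev2}
\frac R\ell\ge\E[Z(1-\eta w(Z))]\ge(1-\eta)\E[Z^+]-\E[Z^-\mathbf 1_A]-\frac{KL}2\P(A^c).
\end{equation}
The last term is $O(L^{-2})$. Hence $\E[Z^+]=O(1)$. Together with \eqref{ui} and $\P(A)\to1$, this proves tightness.

\medskip\noindent{\bf Passage to the limit.}
Since $C=\mu-\ell Z$, the triple $(C,Z,\mathbf 1_A)$ converges in law to $(\mu^*,Z^*,1)$ along the subsequence. Fatou's lemma gives $\E[(Z^*)^+]\le\liminf\E[Z^+]<\infty$, and \eqref{ui} gives $\E[Z^-\mathbf 1_A]\to\E[(Z^*)^-]\le2$. Thus \eqref{dev2} yields the bound on $R$.

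Finally, multiply \eqref{dev1} by $\varphi(C)$, where $\varphi\ge0$ is bounded and continuous, and take expectations. Fatou's lemma on the left and bounded convergence on the right give
\[\E[\varphi(\mu^*)(Z^*)^-e^{-Z^*}]\le\E[\varphi(\mu^*)(Z^*)^+e^{-Z^*}]<\infty.\]
Since $\varphi$ is arbitrary, the remaining claims follow.
\end{proof}

With a finite menu, $Z$ cannot be concentrated near zero. The following lemma turns this into a bound on the rent.

\begin{lemma}\label{bath}
Let $x>0$, and let $Y$ have a density bounded by $1/x$. If $Y$ and $Ye^{-Y}$ are integrable and $\E[Ye^{-Y}]\ge0$, then $\E[Y]\ge\Phi(x)-1$.
\end{lemma}

\begin{proof}
Put $z_0:=x/(e^x-1)-1<0$ and $z_1:=z_0+x>0$, and let $Y_0$ be uniform on $[z_0,z_1]$. Then $\E[Y_0]=\Phi(x)-1$. Also $\E[Y_0e^{-Y_0}]=0$, because $(1+z_0)e^{-z_0}=(1+z_1)e^{-z_1}$. Let
\[\chi(z):=z-\kappa ze^{-z},\qquad\kappa:=\frac{x}{z_1e^{-z_1}-z_0e^{-z_0}}>0,\]
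so that $\chi(z_0)=\chi(z_1)$. The derivative $1-\kappa(1-z)e^{-z}$ changes sign once, from negative to positive. Hence $\chi-\chi(z_0)$ is non-positive on $[z_0,z_1]$ and non-negative elsewhere. The density of $Y$ minus that of $Y_0$ has the same sign pattern. Therefore
\[\E[Y]\ge\E[\chi(Y)]\ge\E[\chi(Y_0)]=\E[Y_0].\qedhere\]
\end{proof}

\subsection{The employee's side}\label{burn}

If the loss is small, then $u$ must grow at about unit rate. For a fixed claim, a higher type earns more only by being fired less, and Lemma~\ref{sens} says how much firing this requires.

\begin{lemma}\label{lemburn}
Assume \eqref{small}. Then $\liminf G/\ell\ge1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemrent}, $C-\mu\to0$ in probability, and $H\to0$ in probability as well. Thus $u(\theta)\to\theta$ in Lebesgue measure on $I$. In particular, $u\not\equiv0$ for small $\sigma$. Then $\log u$ is a supremum of $1/s$-Lipschitz functions, and so it is Lipschitz.

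Let $\theta$ be an interior point of $I$ at which $u$ is differentiable. Let $c$ be an optimal claim for $\theta$, and write $h=h_{\tau_c}$. The function $\log u-\log(c(1-h))$ has a minimum at $\theta$. Using both inequalities in \eqref{speed}, we find that at this point
\[s|(\log u)'|=\frac{s|h'|}{1-h}\le\frac{h\log(1/h)}{1-h}\le h\log(e/h).\]
The right-hand side is concave in $h$. Jensen's inequality with weight $\mu/\E[\mu]$ gives
\begin{equation}\label{ent}
s\int_I\theta f(\theta)\,|(\log u)'(\theta)|\,d\theta\le\E[\mu H\log(e/H)]\le G\log\frac{e\,\E[\mu]}{G}.
\end{equation}

The functions $v:=\log(u\vee\mu_0)$ are uniformly bounded, so they converge to $\log\theta$ in $L^1(I)$. Let $\varphi$ be smooth with compact support in $(\mu_0,\mu_1)$, and suppose that $0\le\varphi(\theta)\le\theta f(\theta)$. The integral in \eqref{ent} is at least
\[\int_I\varphi v'\,d\theta=-\int_I\varphi'v\,d\theta\ \to\ \int_I\frac{\varphi(\theta)}\theta\,d\theta.\]
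The supremum of this limit over $\varphi$ is $\int_If=1$. Hence $G\log(e\E[\mu]/G)\ge(1-o(1))s$. The left-hand side is increasing in $G\in[0,\E[\mu]]$, and at $G=\kappa\ell$ it equals $(\kappa+o(1))s$. Thus $G>\kappa\ell$ eventually, for every $\kappa\in(0,1)$.
\end{proof}

\subsection{The bound}

\begin{theorem}\label{thmlower}
Assume \eqref{ass}, and let $\lambda\in[0,\infty]$. For any sequence $\sigma\to0$, any menus with $\limsup\ell\,|\mathcal C|\le\lambda$, and any PBEs for these menus,
\[\liminf D/\ell\ge F(\lambda).\]
\end{theorem}

\begin{proof}
We may assume that the lower limit is finite, and pass to a subsequence along which it is a limit. Then \eqref{small} holds. If $\lambda=\infty$, the result follows from $D\ge G$ and Lemma~\ref{lemburn}.

Let $\lambda<\infty$. Along a further subsequence, $(\mu,Z)$ converges in law to some $(\mu^*,Z^*)$, and the measures $\nu_\sigma:=\ell\sum_{c\in\mathcal C}\delta_c$ converge vaguely on $\R$ to a measure $\nu$ of mass at most $\lambda$. Extend $f$ continuously to $\R$ by constants. For every continuous $\varphi\ge0$ with compact support in $\R^2$,
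\[\E[\varphi(C,Z)]\le\sum_{c\in\mathcal C}\int_\R\varphi\Big(c,\frac{\theta-c}\ell\Big)f(\theta)\,d\theta=\iint\varphi(c,z)f(c+\ell z)\,dz\,\nu_\sigma(dc).\]
In the limit, the law of $(\mu^*,Z^*)$ is bounded above by the measure $f(\theta)\,\nu(d\theta)\,dz$. Since $\mu^*$ has density $f$ on $I$, we may replace $\nu$ by its absolutely continuous part $\rho(\theta)\,d\theta$.

For a.e.\ $\theta\in I$, the conditional law of $Z^*$ given $\mu^*=\theta$ therefore has a density bounded by $\rho(\theta)$. In particular $\rho>0$ a.e.\ on $I$, which rules out $\lambda=0$. Applying Lemma~\ref{bath} to these conditional laws, as Lemma~\ref{lemrent} allows, we get
\[\liminf R/\ell\ge\E[Z^*]\ge\int_I\big(\Phi(1/\rho)-1\big)f\,d\theta\ge F(\lambda)-1.\]
Adding the bound of Lemma~\ref{lemburn} completes the proof.
\end{proof}

\section{A partition PBE}\label{upper}

We now show that every partition of $I$ into cells with lengths of order $\ell$ arises in an equilibrium. Fix constants $0<\underline x\le\overline x$, and consider a partition
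\begin{equation}\label{part}
\mu_0=\theta_0<\dots<\theta_N=\mu_1,\qquad\theta_j-\theta_{j-1}=x_j\ell,\qquad x_j\in[\underline x,\overline x].
\end{equation}
Let $I_j:=[\theta_{j-1},\theta_j]$, and let $\pi_j$ be the law of $\mu$ given $\mu\in I_j$. Types in $I_j$ will claim a common salary $c_j$; a common endpoint may be assigned to either cell. The estimates below hold for small $\sigma$, uniformly in $j$ and in the partition.

\subsection{The employer's side}

Set $c_1:=\mu_0$ and $\tau_1:=\infty$, which is an optimal response to $c_1$. For $j\ge2$ and $c_j\in(\theta_{j-1},\theta_j)$, let $\tau_j$ be the optimal response from Lemma~\ref{opt} with $\pi=\pi_j$. Denote the associated objects by $K_j$ and $M_j$, and put
\[h_j:=h_{\tau_j},\qquad U_j:=c_j(1-h_j).\]
Thus $U_j(\theta)$ is the payoff of type $\theta$ from claiming $c_j$. It is non-decreasing in $\theta$, and $U_1\equiv\mu_0$.

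\subsection{The employee's side}

We choose $c_2,\dots,c_N$ successively so that the types at the endpoints are indifferent:
\begin{equation}\label{indiff}
U_j(\theta_{j-1})=U_{j-1}(\theta_{j-1}).
\end{equation}
To see that this is possible, note that the right-hand side lies in $[\mu_0,\theta_{j-1})$ by induction. By Lemma~\ref{opt}, the left-hand side is continuous in $c_j$. It vanishes when $c_j\ge M_j(-1)$, since then $K_j\le0$. It tends to $\theta_{j-1}$ as $c_j\downarrow\theta_{j-1}$, since then $K_j\to\infty$. Hence \eqref{indiff} has a solution. We fix one, and note that $K_j>0$.

Put $b_j:=c_jh_j(\theta_{j-1})$. Then $b_1=0$, and \eqref{indiff} reads
\begin{equation}\label{rec}
b_j=c_j-c_{j-1}+c_{j-1}h_{j-1}(\theta_{j-1}).
\end{equation}

\begin{lemma}\label{est}
Let $B:=2\overline x/(1-e^{-\underline x/2})$. For small $\sigma$ and all $j\ge2$,
\begin{equation}\label{bK}
\underline x\ell/3\le c_j-c_{j-1}\le b_j\le B\ell,\qquad K_j=\log(1/\ell)+O(1).
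\end{equation}
For each fixed $\Lambda>0$, uniformly over $\theta$ within distance $\Lambda\ell$ of $I_j$,
\begin{equation}\label{decay}
-\ell\,(\log h_j)'(\theta)\to1.
\end{equation}
\end{lemma}

\begin{proof}
We prove $b_j\le B\ell$ by induction. First, $b_2=c_2-c_1\le2\overline x\ell$. Suppose that $b_j\le B\ell$ for some $j\ge2$. Lemma~\ref{opt}(c) gives $e^{-K_j}\le B\ell/\mu_0$, so
\begin{equation}\label{Klow}
K_j\ge\log\frac{\mu_0}{B\ell}\ge\frac{3L}4.
\end{equation}
By Lemma~\ref{opt}(d), on $I_j$ we have $-(\log h_j)'\ge(K_j/s)(1-6\overline x/L)\ge1/(2\ell)$. Hence \eqref{rec} gives $b_{j+1}\le2\overline x\ell+e^{-\underline x/2}B\ell=B\ell$.

Next, Lemma~\ref{opt}(a) and \eqref{Klow} show that $c_j$ is at most the mean of $\pi_j$, and this also holds for $j=1$. By \eqref{ass}, that mean is within $o(\ell)$ of the midpoint of $I_j$. Therefore $c_{j+1}-c_j\ge\theta_j-c_j\ge\underline x\ell/3$. With \eqref{rec}, this proves the first part of \eqref{bK}.

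By Lemma~\ref{opt}(c) and \eqref{psi},
\[\frac{\underline x\ell}{3\mu_1}\le h_j(\theta_{j-1})\le e^{-K_j(1-\overline x/L)}.\]
Since $\log(1/\ell)/L\to1$, this and \eqref{Klow} prove the second part of \eqref{bK}. Finally, \eqref{decay} follows from Lemma~\ref{opt}(d), because $\ell K_j/s=K_j/L\to1$ and $d/s\le(\Lambda+\overline x)/L$.
\end{proof}

\subsection{Verification}

\begin{theorem}\label{thmupper}
Assume \eqref{ass}, and fix $0<\underline x\le\overline x$. For all sufficiently small $\sigma$ and every partition \eqref{part}, the claims $c_j$, firing times $\tau_j$ and beliefs $\pi_j$ above form a PBE in pure strategies for the menu $\{c_1,\dots,c_N\}$. Uniformly over these partitions,
\[\frac G\ell=1+o(1),\qquad\frac D\ell=\sum_{j=1}^N\P(\mu\in I_j)\,\Phi(x_j)+o(1).\]
\end{theorem}

\begin{proof}
Property (B) and the rationality of Player 2 are built into the construction. Let $\theta\in I_i$. We must show that $U_j(\theta)\le U_i(\theta)$ for all $j$. Since $U_i(\theta)\ge U_i(\theta_{i-1})=c_i-b_i$,
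\begin{equation}\label{own}
U_i(\theta)\ge\max\{\mu_0,\ \theta-(\overline x+B)\ell\}.
\end{equation}
By \eqref{bK}, there is a constant $\epsilon>0$ with $e^{-K_j}\ge\epsilon\ell$ for all $j\ge2$. Fix $\Lambda\ge2\overline x+B$ so large that $\mu_0\epsilon e^{z/4}\ge2z$ for all $z\ge\Lambda$.

\medskip\noindent{\bf Nearby claims.}
Let $1\le k<N$. By \eqref{decay}, for $j\in\{k,k+1\}$ and $|\vartheta-\theta_k|\le\Lambda\ell$,
\[\ell\,U_j'(\vartheta)=(1+o(1))\,c_jh_j(\theta_k)\,e^{-(\vartheta-\theta_k)/\ell},\]
where both sides vanish if $j=1$. By \eqref{rec} and \eqref{bK},
\[\frac{c_kh_k(\theta_k)}{c_{k+1}h_{k+1}(\theta_k)}=1-\frac{c_{k+1}-c_k}{b_{k+1}}\le1-\frac{\underline x}{3B}.\]
So for small $\sigma$, the difference $U_{k+1}-U_k$ is increasing on $[\theta_k-\Lambda\ell,\theta_k+\Lambda\ell]$, and it vanishes at $\theta_k$. If $I_j$ is within distance $\Lambda\ell$ of $\theta$, then so is every endpoint $\theta_k$ between $I_i$ and $I_j$. Comparing consecutive claims gives $U_j(\theta)\le U_i(\theta)$.

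\medskip\noindent{\bf Much lower claims.}
If $\theta_j\le\theta-\Lambda\ell$, then $U_j(\theta)\le c_j\le\theta-\Lambda\ell\le U_i(\theta)$ by \eqref{own}.

\medskip\noindent{\bf Much higher claims.}
Suppose that $y:=\theta_{j-1}-\theta\ge\Lambda\ell$. Lemma~\ref{opt}(c) gives $h_j(\theta)\ge e^{-K_j\psi(-y/s)}$. By \eqref{psi} and \eqref{Klow},
\[c_jh_j(\theta)\ge\begin{cases}\mu_0\epsilon\ell\,e^{y/(4\ell)}\ge2y&\text{if }y\le s,\\[2pt]
\mu_0\sqrt{\epsilon\ell}\ge2y&\text{if }s\le y\le sL^2,\end{cases}\]
for small $\sigma$. In both cases $U_j(\theta)\le\theta_j-2y\le\theta-(\Lambda-\overline x)\ell\le U_i(\theta)$. If instead $y\ge sL^2$, then
\[U_j(\theta)\le\mu_1K_j\psi(-y/s)\le\frac{\mu_1K_j}{2L^2}<\mu_0\le U_i(\theta)\]
for small $\sigma$. Thus we have a PBE.

\medskip\noindent{\bf The loss.}
The function $u$ equals $U_j$ on $I_j$. It is Lipschitz and non-decreasing, and $|u(\theta)-\theta|=O(\ell)$ uniformly by \eqref{own} and $U_j\le\theta_j$. Hence $u'(\theta)\,d\theta$ converges weakly to Lebesgue measure on $I$. By \eqref{decay}, $c_jh_j=(1+o(1))\ell u'$ inside $I_j$, so
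\begin{equation}\label{CH}
\E[CH]=(1+o(1))\,\ell\int_Iu'f\,d\theta=(1+o(1))\,\ell.
\end{equation}
Since $|C-\mu|\le\overline x\ell$, also $G=(1+o(1))\ell$.

The law of $(\mu-\theta_{j-1})/\ell$ given $\mu\in I_j$ has density $(1+o(1))/x_j$ on $[0,x_j]$. Since $K_j/L\to1$, Lemma~\ref{opt}(a) gives, for $j\ge2$,
\[\frac{c_j-\theta_{j-1}}\ell=\frac{\int_0^{x_j}ze^{-z}\,dz}{\int_0^{x_j}e^{-z}\,dz}+o(1)=1-\frac{x_j}{e^{x_j}-1}+o(1).\]
Consequently $\E[\mu-C\mid\mu\in I_j]=(\Phi(x_j)-1+o(1))\ell$. The first cell has probability $O(\ell)$ and contributes $O(\ell^2)$. The formula for $D=\E[\mu-C]+\E[CH]$ now follows from \eqref{CH}.
\end{proof}

\begin{remark}
The same outcome is a PBE when every positive salary may be claimed. After a claim outside $\{c_1,\dots,c_N\}$, let Player 2 believe that $\mu=\mu_0$. Such a claim pays at most $\mu_0$, so it is unprofitable by \eqref{own}.
\end{remark}

\subsection{The least loss}

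\begin{theorem}\label{main}
Assume \eqref{ass}. If $\sigma\to0$ and $n\ell\to\lambda\in[0,\infty]$, then
\[\mathcal D(\sigma,n)/\ell\to F(\lambda).\]
In particular,
\[\mathcal D(\sigma,\infty)\sim\frac{\sigma\sqrt{2r}}{\log(1/\sigma)},\]
and $\mathcal D(\sigma,n)\sim\mathcal D(\sigma,\infty)$ if and only if $n\ell\to\infty$. If $\mu$ is uniform and $0<\lambda<\infty$, then $\mathcal D(\sigma,n)\sim\frac\Delta2\coth\frac\Delta{2\ell}$ with $\Delta=|I|/n$.
\end{theorem}

\begin{proof}
Theorem~\ref{thmlower} gives the lower bound, which settles $\lambda=0$. Let $\lambda>0$, and let $\rho$ be continuous and positive on $I$ with $\int_I\rho<\lambda$. Divide $I$ into $N=\lceil\ell^{-1}\int_I\rho\rceil$ intervals of equal $\rho$-mass. Then $N\le n$ for small $\sigma$, and $x_j=1/\rho(\theta)+o(1)$ uniformly for $\theta\in I_j$. By Theorem~\ref{thmupper},
\[\limsup\mathcal D(\sigma,n)/\ell\le\int_I\Phi(1/\rho)f\,d\theta.\]

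It remains to see that such $\rho$ approach the infimum in \eqref{F}. For $\lambda=\infty$, take large constants. For $\lambda<\infty$, let $\rho$ be admissible in \eqref{F} with finite cost, so that $f/\rho$ is integrable. For $0<\delta\le1/4$, put $\rho_\delta:=(1-2\delta)\rho+\delta\lambda/|I|$. Then $\int_I\rho_\delta<\lambda$ and $\Phi(1/\rho_\delta)\le1+1/\rho$, so the cost of $\rho_\delta$ tends to that of $\rho$ as $\delta\to0$. Each $\rho_\delta$ is an $L^1$-limit of continuous functions bounded below by $\delta\lambda/|I|$, whose costs converge by bounded convergence.

The other assertions follow from Remark~\ref{unif}, by passing to subsequences along which $n\ell$ converges in $[0,\infty]$.
\end{proof}

\begin{remark}
In the equilibria of Theorem~\ref{thmupper}, the destroyed surplus is asymptotic to $\ell$ whatever the partition. To leading order, a finer menu therefore reduces only the employer's rent. When $n\ell\to0$, Theorem~\ref{main} shows that the least loss is of larger order than $\ell$, but it does not identify that order.
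\end{remark}

\section{Extensions}\label{ext}

We close with three changes of the model. The lower bound survives the first and fails under the other two.

\subsection{Messages and interviews}

Suppose that Player 1 may attach a cost-free message to the claim, with $|\mathcal C|$ still counting only salaries. Theorem~\ref{thmlower} remains true. Indeed, \eqref{dev1} holds conditionally on the salary and the message, and hence conditionally on the salary. The function $u$ is now a maximum over such pairs, and the rest of the proof is unchanged.

Theorem~\ref{thmlower} also holds with an interview, in the spirit of \cite[Subsection 5.3]{ET}. Suppose that after the claim, Player 2 sees one of finitely many results $y$, conditionally independent of everything else given $\mu$. Assume that their probabilities $p_y(\theta)$ are positive, continuously differentiable on $I$, and independent of $\sigma$. Then $|p_y'|\le\kappa p_y$ for a constant $\kappa$.

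A firing rule now has $h=\sum_yp_yh_y$, where each $h_y$ satisfies \eqref{speed}. Since $\sum_yp_y'=0$, we have $|\sum_yp_y'h_y|\le\kappa\min\{h,1-h\}$. By concavity of $h\log(1/h)$,
\[s|h'|\le h\log(1/h)+2\kappa s\,h(1-h).\]
Thus $\log u$ is still Lipschitz, and the right-hand side of \eqref{ent} gains only the term $2\kappa sG=o(s)$. Both deviations in Lemma~\ref{lemrent} remain available, so the proof goes through.

\subsection{Two types}\label{two}

Let $\mu$ take only the values $\mu_0$ and $\mu_1$, and use the menu $\{\mu_0,c\}$ with $\mu_0<c<\mu_1$. In the PBE of \cite[Theorem 7]{ET}, the strong type claims $c$, and the weak type obtains at least $\mu_0$ from claiming $c$. After this claim, Player 2 fires when the posterior probability of $\mu_1$ falls to a fixed level.

This rule has the form \eqref{line} with $m=(\mu_0+\mu_1)/2$. Writing $v=(\mu_1-\mu_0)/(2s)$, we get $h(\mu_1)=h(\mu_0)^{\psi(v)^2}$, where $\psi(v)^2\ge4v^2$ and $h(\mu_0)\le1-\mu_0/\mu_1$. Hence
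\[D\le\mu_1-c+\mu_1\Big(1-\frac{\mu_0}{\mu_1}\Big)^{(\mu_1-\mu_0)^2/(2r\sigma^2)}.\]
Choosing $c$ close enough to $\mu_1$ makes the loss exponentially small in $1/\sigma^2$. So Theorem~\ref{thmlower} does not extend to arbitrary priors.

\subsection{A large firing cost}

Return to \eqref{ass}, and let Player 2 pay a lump sum $\epsilon$ when firing at a time $0<\tau<\infty$. Take the single salary $c=\E[\mu]$, and suppose that $\epsilon\ge(c-\mu_0)/r$. This is above the range of costs considered in \cite[Subsection 5.1]{ET}.

Rejecting the claim pays Player 2 zero. Hiring and then using a rule $\tau>0$ pays
\[\E[(\mu-c)(1-e^{-r\tau})-r\epsilon e^{-r\tau}]=\E[(c-\mu-r\epsilon)e^{-r\tau}]\le0,\]
with equality for $\tau=\infty$. Hiring forever is thus an equilibrium with $D=0$ for every $\sigma$. The loss in Theorem~\ref{main} therefore depends on the employer being unable to commit to keeping the employee. We do not know the least loss for small positive firing costs.

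\end{document}
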